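# A SHORT PROOF OF KIWIEL'S CONVERGENCE THEOREM FOR APPROXIMATE AND INCREMENTAL SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel showed that, for a coercive convex objective, approximate subgradient iterates converge to an explicit neighborhood of the optimal set, even if the stepsizes and errors do not vanish. We give a short, self-contained proof with the same assumptions and the same neighborhood. A single subsequence, which contains every iterate from which the method moves away from the optimal set, replaces the usual construction of invariant neighborhoods. The argument also covers Shor-type stepsizes and the incremental method.

**Key words.** convex programming, subgradient optimization, approximate subgradients, incremental methods, nonvanishing stepsizes

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Consider the problem

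$$f_*:=\inf\{f(x):x\in S\},\tag{1.1}$$

in which $S\subset\mathbb R^n$ is nonempty, closed, and convex, and $f$ is a closed proper convex function that is finite on $S$. Write $f_S$ for the function equal to $f$ on $S$ and to $\infty$ elsewhere, and $S_*$ for its set of minimizers. Starting from $x^1\in S$, the *approximate subgradient method* takes the steps

$$x^{k+1}:=P_S(x^k-\nu_kg^k),\qquad g^k\in\partial_{\epsilon_k}f_S(x^k),\tag{1.2}$$

with stepsizes $\nu_k>0$ and errors $\epsilon_k\ge0$. Here $P_S$ is the Euclidean projection onto $S$, and the condition on $g^k$ means that

$$f(x)\ge f(x^k)+\langle g^k,x-x^k\rangle-\epsilon_k\qquad\forall x\in S.\tag{1.3}$$

Our subject is the main convergence theorem of Kiwiel [Kiw04, Thm. 4.1], together with its incremental version [Kiw04, Cor. 9.2]. For coercive $f_S$, it describes the limiting behavior of the objective values, of the averaged iterates, and of the whole sequence $\{x^k\}$. It includes many earlier results for vanishing stepsizes, e.g., [NeB01, Prop. 2.3].

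The substantial assertion is the one about the whole sequence. In [Kiw04] it is proved by *trapping*. One enlarges the target neighborhood by a tolerance, establishes a positive margin for the objective, finds a late iterate in the enlarged set, shows by a two-case induction that the method cannot leave this set, and lets the tolerance vanish. Later proofs of related results have the same design, with continuity of the radius of a sublevel set in place of the margin; see [HeS17, Prop. 2] for vanishing steps and [DTB+26, sect. 3] for constant stepsizes and exact subgradients.

We need none of these steps. The standard estimate of objective values supplies a nearly optimal subsequence. Any iterate from which the method moves away from $S_*$ is nearly optimal too, so all such iterates may be added to that subsequence. Every late iterate is then at least as close to $S_*$ as the successor of the latest preceding member of the subsequence, and the triangle inequality ends the proof.

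Looking back to the last index of a given kind is a known device. It is used in hierarchical minimization by Cabot [Cab05] and Solodov [Sol07] (see also [DDDP19]), and it underlies Maingé's lemma [Mai08, Lem. 3.1]. There it is accompanied by a separate argument for the case of finitely many such indices. Our contribution is to apply it to nonvanishing steps and errors, and to merge the two index sets, which removes that case distinction. The three lemmas we use are standard, and we prove them in full.

Section 2 contains these lemmas, and section 3 the theorem and its proof. Scaled stepsizes are treated in section 4 and the incremental method in section 5.

We write $d_A(x):=\inf_{y\in A}|x-y|$ and $B_r:=\{x:|x|\le r\}$. The function $f_S$ is *coercive* if $f_S(x)\to\infty$ as $|x|\to\infty$. In that case $f_*$ is finite and, since $f_S$ is closed, the sets $S_*$ and

$$S_\delta:=\{x:f_S(x)\le f_*+\delta\},\qquad 0\le\delta<\infty,$$

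are nonempty and compact. We then put $\rho_\delta:=\max_{x\in S_\delta}d_{S_*}(x)$.

## 2. Technical preliminaries

LEMMA 2.1. *Let $t_k:=\sum_{j=1}^k\nu_j\to\infty$. For a real sequence $\{a_k\}$, the means $\bar a_k:=\sum_{j=1}^k\nu_ja_j/t_k$ satisfy $\limsup_k\bar a_k\le\limsup_ka_k$ and $\liminf_k\bar a_k\ge\liminf_ka_k$.*

*Proof.* If $a_j\le a$ for all $j>l$, then for $k>l$ we have $\bar a_k\le a+\sum_{j\le l}\nu_j(a_j-a)/t_k$, and this bound tends to $a$. This gives the first inequality; change signs for the second. ∎

LEMMA 2.2. *Let $f_S$ be coercive, and let $\limsup_kf_S(y^k)\le f_*+\delta$ with $0\le\delta<\infty$. Then $\{y^k\}$ is bounded, all its cluster points are in $S_\delta$, and $d_{S_\delta}(y^k)\to0$.*

*Proof.* Coercivity of $f_S$ gives the first claim and closedness the second. Hence every subsequence has a further subsequence converging to a point of $S_\delta$, which gives the third. ∎

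The accuracy of iteration $k$ is measured by

$$\delta_k:=\gamma_k+\epsilon_k,\qquad\text{where}\quad\gamma_k:=\tfrac12\nu_k|g^k|^2.\tag{2.1}$$

LEMMA 2.3. *Each step* (1.2) *satisfies $|x^{k+1}-x^k|\le\nu_k|g^k|$ and, for all $x\in S$,*

$$|x^{k+1}-x|^2\le|x^k-x|^2-2\nu_k\big[f(x^k)-f(x)-\delta_k\big].\tag{2.2}$$

*Proof.* As $P_S$ is nonexpansive and fixes $x$,

$$|x^{k+1}-x|^2\le|x^k-x|^2-2\nu_k\langle g^k,x^k-x\rangle+\nu_k^2|g^k|^2.\tag{2.3}$$

Take $x=x^k$ for the first claim, and use (1.3) for the second. ∎

## 3. Convergence for coercive objectives

Let $\bar x^k$, $\bar f_k$, and $\bar\delta_k$ be the means of $\{x^k\}$, $\{f(x^k)\}$, and $\{\delta_k\}$, weighted as in Lemma 2.1. Put $\bar\delta_{\sup}:=\limsup_k\bar\delta_k$.

THEOREM 3.1 (Kiwiel [Kiw04, Thm. 4.1]). *Let $f_S$ be coercive, let $\sum_k\nu_k=\infty$, and let*

$$\delta:=\limsup_k\delta_k\qquad\text{and}\qquad\sigma:=\limsup_k|x^{k+1}-x^k|$$

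*be finite. Then the following hold.*

(i) *Some cluster point of $\{x^k\}$ is in $S_\delta$, so that $\liminf_kd_{S_\delta}(x^k)=0$. Moreover, $\bar\delta_{\sup}\le\delta$,*

$$\limsup_kf(\bar x^k)\le\limsup_k\bar f_k\le f_*+\bar\delta_{\sup},\qquad\liminf_kf(x^k)\le f_*+\bar\delta_{\sup}.\tag{3.1}$$

*If $\bar\delta_{\sup}=0$, each of $f(\bar x^k)$, $\bar f_k$, and $\inf_{l\ge k}f(x^l)$ tends to $f_*$.*

(ii) *For $S_*^\delta:=S_*+B_{\rho_\delta+\sigma}$ we have $d_{S_*^\delta}(x^k)\to0$. In particular, $\{x^k\}$ is bounded, with all its cluster points in $S_*^\delta$.*

(iii) *We have $d_{S_\delta}(\bar x^k)\to0$, and $\{\bar x^k\}$ is bounded, with all its cluster points in $S_\delta$.*

(iv) *Let $\gamma,\epsilon,\nu,C,\bar\sigma$ be the upper limits of $\gamma_k,\epsilon_k,\nu_k,|g^k|,\nu_k|g^k|$, respectively. Reading any product $0\cdot\infty$ as $\infty$, we have*

$$\delta\le\gamma+\epsilon,\qquad\gamma\le\tfrac12C^2\nu,\qquad\sigma\le\bar\sigma\le\min\{C\nu,(2\gamma\nu)^{1/2}\}.$$

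*Hence $\gamma=\bar\sigma=\sigma=0$ when $\nu=0$ and $C<\infty$, and $\bar\sigma=\sigma=0$ when $\gamma=0$ and $\nu<\infty$.*

*Proof.* (i) and (iii). Fix $x\in S_*$, sum (2.2) over the first $k$ iterations, and divide by $2t_k$. Together with convexity, this gives

$$f_*\le f(\bar x^k)\le\bar f_k\le f(x)+\bar\delta_k+|x^1-x|^2/(2t_k).\tag{3.2}$$

By Lemma 2.1, $\bar\delta_{\sup}\le\delta$ and $\liminf_kf(x^k)\le\liminf_k\bar f_k$, so (3.1) follows. So does the claim for $\bar\delta_{\sup}=0$, because $f\ge f_*$ on $S$. Lemma 2.2 applied to $\{\bar x^k\}$ yields (iii).

By (3.1), there is an infinite index set $K$ such that

$$\limsup_{k\in K}f(x^k)\le f_*+\delta.\tag{3.3}$$

*Add to $K$ every index $k$ with $f(x^k)\le f_*+\delta_k$.* This preserves (3.3), since $\limsup_k\delta_k=\delta$. By Lemma 2.2, $\{x^k\}_{k\in K}$ has a cluster point in $S_\delta$, which completes (i), and

$$\lim_{k\in K}d_{S_\delta}(x^k)=0.\tag{3.4}$$

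(ii) For $k\notin K$, inequality (2.2) with $x=P_{S_*}x^k$ gives $d_{S_*}(x^{k+1})\le d_{S_*}(x^k)$. Therefore, if $k>\min K$ and $j=j(k)$ is the largest element of $K$ smaller than $k$, then

$$d_{S_*}(x^k)\le d_{S_*}(x^{j+1})\le|x^{j+1}-x^j|+d_{S_\delta}(x^j)+\rho_\delta.\tag{3.5}$$

As $K$ is infinite, $j(k)\to\infty$, so (3.4) yields $\limsup_kd_{S_*}(x^k)\le\sigma+\rho_\delta$. This is (ii), because $S_*^\delta$ is compact and $d_{S_*^\delta}=\max\{d_{S_*}-\rho_\delta-\sigma,0\}$.

(iv) Take upper limits in (2.1) and in $|x^{k+1}-x^k|\le\nu_k|g^k|=(2\gamma_k\nu_k)^{1/2}$. ∎

*Remark* 3.2.

(i) The proof of parts (i)–(iii) applies to any sequences $x^k\in S$, $\nu_k>0$, and $\delta_k\ge0$ that satisfy (2.2) for all $x\in S_*$. It makes no other use of (1.2) or (2.1).

(ii) Inequality (3.5) replaces the construction (4.2)–(4.6) of [Kiw04] and the induction built on it. That work has not been moved into section 2: Lemmas 2.1 and 2.3 are needed in [Kiw04] as well, and the compactness argument of Lemma 2.2 is used there for parts (i) and (iii). The saving is that, once $K$ is enlarged, the compactness argument for (i) also proves (ii).

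(iii) Inequality (3.2) holds for every $x\in S$ and needs only $\sum_k\nu_k=\infty$ to be passed to the limit. Taking upper or lower limits and then the infimum over $x$ gives the estimates of objective values in [Kiw04, Thm. 3.2], without coercivity. This part of the argument is the standard one.

## 4. Scaled stepsizes

For Shor-type stepsizes, [Kiw04, Thm. 7.11] obtains another limiting neighborhood by a second trapping argument. We deduce it from Theorem 3.1 by changing $\delta_k$. Shifting the comparison point along $g^k$, as we do below, is an idea of Shor and Nesterov; cf. [Sho79], [Nes84], and [Kiw04, Lem. 7.8].

COROLLARY 4.1. *Let $f$ be finite on $\mathbb R^n$, let $f_S$ be coercive, and let $g^k\in\partial_{\epsilon_k}f(x^k)$, i.e., let* (1.3) *hold for all $x\in\mathbb R^n$, with $\epsilon:=\limsup_k\epsilon_k<\infty$. Let $\nu_k=\lambda_k\mu_k$ with $\lambda_k,\mu_k>0$, $\sum_k\lambda_k=\infty$, and $\lambda:=\limsup_k\lambda_k<\infty$. Assume that*

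$$\mu_k|g^k|\le1\ \text{ for all }k,\qquad\inf_k\mu_k>0\ \text{ if }\{g^k\}\text{ is bounded}.\tag{4.1}$$

*Then $C:=\limsup_k|g^k|$ is finite, and Theorem* 3.1 *applies with $\sigma\le\lambda$ and $\delta\le\frac12C\lambda+\epsilon$. Moreover, for*

$$\hat\delta:=\max_{S_*+B_{\lambda/2}}f-f_*+\epsilon,$$

*the sequence $\{x^k\}$ has a cluster point in $S_{\hat\delta}$, $\limsup_kd_{S_*}(x^k)\le\rho_{\hat\delta}+\sigma$, and $d_{S_{\hat\delta}}(\bar x^k)\to0$.*

*Proof.* By (4.1), $|x^{k+1}-x^k|\le\nu_k|g^k|\le\lambda_k$, so $\sigma\le\lambda$. For $x\in S_*$, put $y:=x+\frac12\nu_kg^k\in S_*+B_{\lambda_k/2}$. The last two terms of (2.3) add up to

$$-2\nu_k\langle g^k,x^k-y\rangle\le-2\nu_k\big[f(x^k)-f(y)-\epsilon_k\big].$$

Hence (2.2) holds for all $x\in S_*$ with $\delta_k$ replaced by

$$\hat\delta_k:=\max_{S_*+B_{\lambda_k/2}}f-f_*+\epsilon_k\ge0.$$

Being finite and convex, $f$ is uniformly continuous on compact sets, so $\limsup_k\hat\delta_k\le\hat\delta$.

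It remains to check that $\sum_k\nu_k=\infty$. With $\eta:=\sup_k\hat\delta_k<\infty$, the distance to $S_*$ can increase only on a step that starts in $S_\eta$. Thus

$$d_{S_*}(x^{k+1})\le\max\{d_{S_*}(x^k),\ \rho_\eta+\sup\nolimits_j\lambda_j\},$$

and $\{x^k\}$ is bounded. So is $\{g^k\}$, since $|g^k|\le f(x^k+g^k/|g^k|)-f(x^k)+\epsilon_k$ whenever $g^k\ne0$. Now (4.1) gives $\sum_k\nu_k=\infty$ and $\gamma_k\le\frac12\lambda_k|g^k|$. Apply Theorem 3.1 once with $\delta_k$ and once, by Remark 3.2(i), with $\hat\delta_k$, noting that $S_\delta$ and $\rho_\delta$ are nondecreasing in $\delta$. ∎

*Remark* 4.2. Condition (4.1) holds for all the scalings allowed in [Kiw04, Thm. 7.11]. In those, $1/\mu_k$ is one of $|g^k|$, $G+|g^k|$, $\max\{G,|g^k|\}$, $(G^2+|g^k|^2)^{1/2}$, and $\max\{\lambda_k,|g^k|\}$, with a constant $G>0$.

## 5. The incremental method

Now let $f=\sum_{i=1}^mf_i$, where each $f_i$ is closed, proper, convex, and finite on $S$. Iteration $k$ of the *incremental method* leads from $x_1^k:=x^k$ to $x^{k+1}:=x_{m+1}^k$ through

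$$x_{i+1}^k:=P_S(x_i^k-\nu_kg_i^k),\qquad g_i^k\in\partial_{\epsilon_i^k}(f_i)_S(x_i^k),\qquad i=1,\dots,m.\tag{5.1}$$

As in [Kiw04, sect. 9.1], suppose that exact subgradients $\bar g_i^k\in\partial(f_i)_S(x^k)$ are given, and put

$$\bar C_{ik}:=\max\{|g_i^k|,|\bar g_i^k|\},\qquad\bar C_k:=\sum_{i=1}^m\bar C_{ik},\qquad\epsilon_k:=\sum_{i=1}^m\epsilon_i^k.$$

COROLLARY 5.1 (cf. [Kiw04, Cor. 9.2]). *With $\bar C_k$ in place of $|g^k|$ in* (2.1) *and in part* (iv), *Theorem* 3.1 *is valid for the method* (5.1).

*Proof.* It suffices to verify Lemma 2.3 with $\bar C_k$ in place of $|g^k|$. This is the estimate of [NeB01] and [Kiw04, Lem. 9.1], which we arrange as one telescoping sum.

Fix $k$, and write $c_i:=\bar C_{ik}$, $s_i:=c_1+\dots+c_i$, and $s_0:=0$. Substep $i$ has length at most $\nu_kc_i$, so $|x_i^k-x^k|\le\nu_ks_{i-1}$. For $i=m+1$ this is the required bound $|x^{k+1}-x^k|\le\nu_k\bar C_k$. For $i\le m$, the subgradient inequality for $\bar g_i^k$ then gives

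$$f_i(x_i^k)\ge f_i(x^k)-\nu_kc_is_{i-1}.$$

Apply Lemma 2.3 to $f_i$ and substep $i$, insert this bound, and use $c_i^2+2c_is_{i-1}=s_i^2-s_{i-1}^2$. For every $x\in S$ we get

$$|x_{i+1}^k-x|^2\le|x_i^k-x|^2-2\nu_k\big[f_i(x^k)-f_i(x)-\epsilon_i^k\big]+\nu_k^2(s_i^2-s_{i-1}^2).$$

The sum of these inequalities over $i$ is (2.2) with $\delta_k=\frac12\nu_k\bar C_k^2+\epsilon_k$. ∎
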